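# A Bregman linesearch-based forward–backward algorithm without strong convexity: convergence of the iterates and the critical exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rebegoldi, Bonettini and Prato showed that the limit points of an inexact Bregman forward–backward algorithm with linesearch are stationary even when the kernel is not strongly convex. We ask whether convergence of the whole sequence also survives. We consider a super-coercive Legendre kernel whose gradient is locally Lipschitz on an open set containing the feasible set, a locally weakly convex smooth term, and a relative inexactness criterion. The iterates converge if they have a limit point at which the objective has Łojasiewicz exponent $\theta<2/3$. This threshold is sharp: for a convex semialgebraic objective with $\theta=2/3$, a suitable kernel and a small Armijo constant, the exact iterates accumulate on a whole circle. If the Bregman term of the Armijo rule is weighted by any factor in $[0,1)$, the threshold disappears and the Kurdyka–Łojasiewicz property at the limit point suffices. Finally, strong convexity of the kernel cannot replace Lipschitz continuity of its gradient, even for least squares.

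## 1. Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x). \tag{1}$$

Here $f_1$ is proper, convex and continuous on its closed domain, $f_0$ is of class $C^1$ on an open set containing $\operatorname{dom}f_1$, and $\inf f>-\infty$. A Legendre function $\varphi$, called the kernel, defines the Bregman distance and the model

$$D_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle,$$

$$h_\alpha(y,x)=\langle\nabla f_0(x),y-x\rangle+\frac1\alpha D_\varphi(y,x)+f_1(y)-f_1(x).$$

The method of Rebegoldi, Bonettini and Prato [16] finds an approximate minimizer $\tilde y^{(k)}$ of $h_{\alpha_k}(\cdot,x^{(k)})$, and then backtracks along the segment from $\tilde y^{(k)}$ to $x^{(k)}$. It descends from the framework of [9], where the distance is strongly convex. The theorem of [16] states that super-coercivity of $\varphi$ is enough for the limit points to be stationary. Subsequential results for more general models are given in [15].

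Much is known about the whole sequence when the kernel is nondegenerate. For scaled Euclidean distances, convergence of the linesearch method under Kurdyka–Łojasiewicz (KL) assumptions is proved in [10, 11]. For other Bregman schemes, the KL analyses in [1, 8, 12, 14] use strong convexity of the kernel, at least locally. Singular curvature is allowed in [13], where criticality of limit points is obtained. For convex, relatively smooth problems, the method with full steps needs no strong convexity [4], because its Bregman distance to each solution decreases. This monotonicity need not pass to intermediate points of the segment, since $D_\varphi$ is in general not convex in its second argument.

It is therefore natural to ask whether removing strong convexity in [16] has a cost for the convergence of the iterates. We have not found this question in the literature. For kernels with locally Lipschitz gradient, locally weakly convex $f_0$ and the stopping criterion implemented in [16], we obtain the following answer.

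- With the linesearch of [16], the iterates converge if they have a limit point at which $f$ has Łojasiewicz exponent $\theta<2/3$ (Theorem 2). For every $\theta\in[2/3,1)$, convergence can fail when the Armijo constant is small, even with convex $f$ and exact steps (Theorem 3).
- Suppose the Bregman term of the Armijo rule is given a weight $\gamma<1$, as proposed for quadratic distances by Tseng and Yun [17] and allowed in [9]. Then the KL property at a limit point is enough (Theorem 2). Thus the choices $\gamma<1$ and $\gamma=1$, which are treated alike in [9], behave differently without strong convexity.

The convergence result requires neither relative smoothness nor a positive lower bound on the linesearch steps. Theorem 4 shows that it fails if the kernel is only assumed to be $C^1$ and strongly convex.

Our examples follow the strategy of Bolte and Pauwels [7], who obtain counterexamples by convex interpolation. Their nonconvergent mirror descent sequence approaches the boundary of the domain of the kernel, whereas our kernels are finite everywhere.

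## 2. Algorithm and convergence result

We denote by $\partial f$ the limiting subdifferential, and call $x$ stationary if $0\in\partial f(x)=\nabla f_0(x)+\partial f_1(x)$. The function $f$ has the *KL property* at $\bar x$ [2] if there are $\rho,\upsilon>0$ and a continuous concave $\psi:[0,\upsilon)\to[0,\infty)$, of class $C^1$ on $(0,\upsilon)$, with $\psi(0)=0$ and $\psi'>0$, such that

$$\psi'(f(x)-f(\bar x))\,\operatorname{dist}(0,\partial f(x))\ge1\quad\text{if }\|x-\bar x\|\le\rho,\ \ 0<f(x)-f(\bar x)<\upsilon. \tag{2}$$

It has *Łojasiewicz exponent* $\theta\in[0,1)$ at $\bar x$ if one can take $\psi(t)=ct^{1-\theta}$. The class $C^{r,1}_{\rm loc}$ consists of the functions with locally Lipschitz derivatives of order $r$. The letters $c,C$ denote positive constants that do not depend on the iteration indices and may change from line to line.

The first assumption is taken from [16], and the second is additional.

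**Assumption 1**

(i) $\varphi$ is a Legendre function with $\operatorname{dom}\varphi^*=\mathbb R^n$. The latter condition is equivalent to super-coercivity, $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

(ii) $\operatorname{dom}f_1\subseteq\operatorname{int}(\operatorname{dom}\varphi)$.

**Assumption 2**

(i) $\nabla\varphi$ is locally Lipschitz on $\operatorname{int}(\operatorname{dom}\varphi)$.

(ii) For every compact $B\subseteq\operatorname{dom}f_1$ there is $M$ such that $f_0(y)\ge f_0(x)+\langle\nabla f_0(x),y-x\rangle-M\|y-x\|^2$ for all $x,y\in B$.

**Remark 1** Assumption 2(i) holds for every $C^2$ kernel, however degenerate its Hessian. Assumption 2(ii) holds if $f_0$ is convex, or if $\nabla f_0$ is locally Lipschitz.

We will use the following standard facts.

**Theorem 1** [5] *Under Assumption 1(i), $\nabla\varphi$ is a homeomorphism from $\operatorname{int}(\operatorname{dom}\varphi)$ onto $\mathbb R^n$, with inverse $\nabla\varphi^*$. For $x,y\in\operatorname{int}(\operatorname{dom}\varphi)$, one has $D_\varphi(x,y)=D_{\varphi^*}(\nabla\varphi(y),\nabla\varphi(x))$, and $D_\varphi(\cdot,y)-D_\varphi(\cdot,x)$ is affine on $\operatorname{dom}\varphi$.*

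---

**Algorithm 1** Bregman inexact linesearch-based algorithm with weight $\gamma$

Fix $x^{(0)}\in\operatorname{dom}f_1$, $0<\alpha_{\min}\le\alpha_{\max}$, $\delta,\beta\in(0,1)$, $\eta\in(0,1]$ and $\gamma\in[0,1]$.

FOR $k=0,1,2,\dots$

STEP 1. Select any $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$.

STEP 2. Find $\tilde y^{(k)}$ such that
$$h_{\alpha_k}(\tilde y^{(k)},x^{(k)})\le\eta\min_y h_{\alpha_k}(y,x^{(k)}). \tag{3}$$
Let $d^{(k)}=\tilde y^{(k)}-x^{(k)}$ and
$$H_k=-h_{\alpha_k}(\tilde y^{(k)},x^{(k)}),\qquad D_k=D_\varphi(\tilde y^{(k)},x^{(k)}),\qquad \Delta_k=H_k+\frac{1-\gamma}{\alpha_k}D_k.$$

STEP 3. Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that
$$f(x^{(k)}+\lambda d^{(k)})\le f(x^{(k)})-\beta\lambda\Delta_k. \tag{4}$$

STEP 4. Update $x^{(k+1)}=x^{(k)}+\lambda_kd^{(k)}$.

END

---

For $\gamma=1$, (4) is the linesearch of [16]. By weak duality, (3) follows from the implementable criterion [16, (15)]. If $H_k=0$, then $x^{(k)}$ minimizes the model and is stationary, and the sequence is constant from then on. We may therefore assume that $H_k>0$ for all $k$. The convexity of $f_1$ gives, for $t\in[0,1]$,

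$$f(x^{(k)}+td^{(k)})-f(x^{(k)})\le-t\Delta_k+t\|d^{(k)}\|\max_{0\le t'\le t}\|\nabla f_0(x^{(k)}+t'd^{(k)})-\nabla f_0(x^{(k)})\|, \tag{5}$$

so STEP 3 terminates.

The usual KL argument [2] bounds each step by the decrease of $\psi(f-f(\bar x))$. We keep its telescoping and trapping scheme, but measure the displacement of $\nabla\varphi(x^{(k)})$ over groups of iterations. Call $\{i,\dots,j\}$, with $i\le j$, a *block* if $\sum_{k=i}^{j-1}\lambda_k\le1/2$. Call the block *full* if also $\sum_{k=i}^{j}\lambda_k>1/2$.

**Lemma 1** *Let Assumption 1 hold, let $\{i,\dots,j\}$ be a block, and set $R=\sum_{k=i}^j\lambda_kD_k$. Then*
$$D_\varphi(x^{(i)},x^{(j)})\le2R,\qquad D_\varphi(x^{(j+1)},x^{(j)})\le R.$$

*Proof:* Put $b_k=D_\varphi(x^{(k)},x^{(j)})$. Evaluating the affine function $D_\varphi(\cdot,x^{(j)})-D_\varphi(\cdot,x^{(k)})$ at $x^{(k+1)}=(1-\lambda_k)x^{(k)}+\lambda_k\tilde y^{(k)}$ gives

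$$b_{k+1}-D_\varphi(x^{(k+1)},x^{(k)})=(1-\lambda_k)b_k+\lambda_k\big(D_\varphi(\tilde y^{(k)},x^{(j)})-D_k\big).$$

Hence $b_{k+1}\ge(1-\lambda_k)b_k-\lambda_kD_k$. Iterating,

$$0=b_j\ge b_i\prod_{k=i}^{j-1}(1-\lambda_k)-R\ge \frac{b_i}2-R.$$

The second bound follows from the convexity of $D_\varphi(\cdot,x^{(j)})$. $\square$

**Theorem 2** *Let Assumptions 1 and 2 hold. Suppose that the sequence generated by Algorithm 1 has a limit point $\bar x$ at which $f$ satisfies the KL property (2). Then $\bar x$ is stationary, and $x^{(k)}\to\bar x$ in each of the following cases:*

*(a) $\gamma<1$;*

*(b) $\gamma=1$, and $\varphi$ is a polynomial or is strongly convex on every compact convex subset of $\operatorname{dom}f_1$;*

*(c) $\gamma=1$, $\varphi\in C^{r,1}_{\rm loc}(\operatorname{int}(\operatorname{dom}\varphi))$ for an integer $r\ge1$, and $(\psi')^{(r+2)/(r+1)}$ is integrable near $0$.*

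*The integrability in (c) holds if $f$ has Łojasiewicz exponent $\theta<(r+1)/(r+2)$ at $\bar x$. In particular, $\theta<2/3$ always suffices, and every $\theta<1$ suffices if $\varphi$ is $C^\infty$.*

*Proof:* Put $e_k=f(x^{(k)})-f(\bar x)$. By (4) and the continuity of $f$ on its closed domain, $e_k$ decreases strictly to $0$, and

$$\beta\lambda_k\Delta_k\le e_k-e_{k+1}. \tag{6}$$

Discarding finitely many iterates, we assume $e_0<\upsilon$.

*Step 1: localization and stationarity.* Let $U=\{x\in\operatorname{dom}f_1:\|x-\bar x\|\le\rho/2\}$. Since $f_1$ has an affine minorant,

$$h_\alpha(y,x)\ge\varphi(y)/\alpha_{\max}-C(1+\|y\|)\qquad\text{for }x\in U,\ 0<\alpha\le\alpha_{\max}.$$

By super-coercivity, there is a compact convex set $B\subseteq\operatorname{dom}f_1$ containing $\tilde y^{(k)}$ whenever $x^{(k)}\in U$. We enlarge $B$ so that it contains all points of $\operatorname{dom}f_1$ within distance $\rho$ of $\bar x$. The numbers $\|d^{(k)}\|$ and $H_k$ are bounded over the indices with $x^{(k)}\in U$.

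If $\bar x$ were not stationary, then $h_{\alpha_{\min}}(y,\bar x)<0$ for some $y$. By (3) and $h_{\alpha_k}\le h_{\alpha_{\min}}$, we would have $\Delta_k\ge H_k\ge c$ along a subsequence converging to $\bar x$. On this subsequence $\lambda_k\to0$, by (6). Applying (5) to the rejected step $t=\lambda_k/\delta$ gives $(1-\beta)\Delta_k\to0$, a contradiction.

We also record that, for some $L>0$,

$$\frac1{2L}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le D_\varphi(x,y)\le\frac L2\|x-y\|^2,\qquad x,y\in B. \tag{7}$$

Indeed, let $L$ be a Lipschitz constant of $\nabla\varphi$ on a closed $\varepsilon$-neighbourhood of $B$, so large that $L\varepsilon\ge\operatorname{diam}\nabla\varphi(B)$. The upper bound is the descent lemma. For the lower bound, put $g=\nabla\varphi(x)-\nabla\varphi(y)$. The same lemma gives $0\le D_\varphi(x-g/L,y)\le D_\varphi(x,y)-\|g\|^2/(2L)$.

*Step 2: an upper bound for $D_k$.* Let $\kappa=1$ in cases (a) and (b), and $\kappa=r/(r+1)$ in case (c). We claim that

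$$D_k\le C\Delta_k^\kappa\qquad\text{if }x^{(k)}\in U. \tag{8}$$

In case (a) this follows from the definition of $\Delta_k$. In the other cases $\Delta_k=H_k$, and we consider

$$J(t)=(1-t)\varphi(x^{(k)})+t\varphi(\tilde y^{(k)})-\varphi(x^{(k)}+td^{(k)}),\qquad t\in[0,1].$$

Then $J\ge0$ and $J'(0)=D_k$. By (3) and the convexity of $f_1$,

$$-H_k/\eta\le h_{\alpha_k}(x^{(k)}+td^{(k)},x^{(k)})\le-tH_k-J(t)/\alpha_k,$$

so $0\le J\le CH_k$ on $[0,1]$.

If $\varphi$ is a polynomial, the equivalence of norms on polynomials of bounded degree gives $J'(0)\le CH_k$. If $\varphi$ is strongly convex on $B$, then (7) gives $D_k\le C\|d^{(k)}\|^2\le CJ(1/2)\le CH_k$.

In case (c), let $P$ be the Taylor polynomial of $J$ of degree $r$ at $0$. For $0<t\le1$ we have $|P|\le C(H_k+t^{r+1})$ on $[0,t]$. After rescaling, the equivalence of norms yields

$$D_k=P'(0)\le C(H_k/t+t^r).$$

Since $H_k$ is bounded, the choice $t=\min\{1,H_k^{1/(r+1)}\}$ proves (8).

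*Step 3: a lower bound for $\Delta_k$.* The function $\xi(t)=t^{-1/2}+\psi'(t/2)$ is nonincreasing. We claim that

$$\Delta_k\ge H_k\ge c\,\xi(e_k)^{-2}\qquad\text{if }x^{(k)}\in U. \tag{9}$$

Write $x=x^{(k)}$. By Assumption 2(ii) and (7), there is $M>0$, independent of $k$, such that

$$h_{\alpha_k}(y,x)\le f(y)-f(x)+M\|y-x\|^2,\qquad y\in B.$$

Increase $M$ so that $M\rho^2/2\ge f(x^{(0)})-\inf f$, and let $w$ minimize $f+2M\|\cdot-x\|^2$. Then $2M\|w-x\|^2\le f(x)-f(w)$, so $\|w-\bar x\|\le\rho$ and $w\in B$. By (3),

$$H_k/\eta\ge\tfrac12\big(f(x)-f(w)\big)\ge M\|w-x\|^2.$$

If $f(w)-f(\bar x)\le e_k/2$, this gives $H_k\ge\eta e_k/4$. Otherwise (2) applies at $w$. Since $4M(x-w)\in\partial f(w)$, it gives $4M\|w-x\|\ge1/\psi'(e_k/2)$. Both alternatives imply (9).

*Step 4: summation over blocks.* Let $\{i,\dots,j\}$ be a block with $x^{(i)},\dots,x^{(j)}\in U$. Then $x^{(j+1)}\in B$ and $\sum_{k=i}^j\lambda_k\le3/2$. Lemma 1, inequalities (6)–(8) and Hölder's inequality give

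$$\|\nabla\varphi(x^{(j+1)})-\nabla\varphi(x^{(i)})\|\le C\Big(\sum_{k=i}^j\lambda_k\Delta_k^\kappa\Big)^{1/2}\le C(e_i-e_{j+1})^{\kappa/2}. \tag{10}$$

If the block is full, then $e_i-e_{j+1}\ge c\,\xi(e_i/2)^{-2}$. When $e_{j+1}\ge e_i/2$, this follows from (6) and (9). When $e_{j+1}<e_i/2$, it follows from $e_i/2\ge\xi(e_i/2)^{-2}$.

Define $\Phi(t)=\int_0^t\xi(t'/2)^{2-\kappa}\,dt'$. This is finite in cases (a) and (b) because $\psi'$ is integrable near $0$, and in case (c) by hypothesis. For a full block,

$$(e_i-e_{j+1})^{\kappa/2}\le C(e_i-e_{j+1})\,\xi(e_i/2)^{2-\kappa}\le C\big(\Phi(e_i)-\Phi(e_{j+1})\big).$$

Every finite interval of indices splits into consecutive full blocks followed by at most one further block. Summing (10), we conclude that, for arbitrary $i\le j$ with $x^{(i)},\dots,x^{(j)}\in U$,

$$\|\nabla\varphi(x^{(j+1)})-\nabla\varphi(\bar x)\|\le\|\nabla\varphi(x^{(i)})-\nabla\varphi(\bar x)\|+C\big(\Phi(e_i)+e_i^{\kappa/2}\big). \tag{11}$$

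The right-hand side tends to $0$ along a subsequence $x^{(i)}\to\bar x$. For large $i$ in this subsequence, (11) and the continuity of $\nabla\varphi^*$ force $x^{(j+1)}\in U$. By induction, (11) then holds for all $j\ge i$. Letting $i\to\infty$ along the subsequence gives $\nabla\varphi(x^{(k)})\to\nabla\varphi(\bar x)$, and hence $x^{(k)}\to\bar x$. $\square$

## 3. Construction of nonconvergent sequences

In this section we prescribe the iterates first and build the kernel afterwards. We use the following theorem of Azagra and Mudarra [3, Theorem 1.10 of the arXiv version].

*Let $E\subset\mathbb R^n$ be compact, let $F_0:E\to\mathbb R$, and let $G:E\to\mathbb R^n$ be continuous. Suppose that $F_0(e')\ge F_0(e)+\langle G(e),e'-e\rangle$ for all $e,e'\in E$, with equality only if $G(e)=G(e')$. Then $F_0$ has a convex $C^1$ extension to $\mathbb R^n$ whose gradient equals $G$ on $E$.*

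**Lemma 2** *Let $\{x^{(k)}\}$ and $\{b^{(k)}\}$ be bounded sequences, none of whose terms is a limit point of either sequence. Let $N^{(k)}\to0$, and suppose that, for every $k$,*

$$\langle N^{(k)},e-b^{(k)}\rangle<\tfrac14\|e-b^{(k)}\|^2\quad\text{for }e=x^{(j)}\ (\text{all }j)\text{ and }e=b^{(j)}\ (j\ne k). \tag{12}$$

*Then there is $F\in C^1(\mathbb R^n)$ such that $F-\frac18\|\cdot\|^2$ is convex, $F=\frac12\|\cdot\|^2$ on both sequences, and*

$$\nabla F(x^{(k)})=x^{(k)},\qquad\nabla F(b^{(k)})=b^{(k)}+N^{(k)}.$$

*Both $F$ and $F^*$ are finite everywhere and satisfy Assumption 1, and $\nabla F^*$ is $4$-Lipschitz.*

*Proof:* Since (12) is strict, the points $b^{(k)}$ differ from each other and from every $x^{(j)}$. Let $E$ be the closure of the union of the two sequences. Set $N(b^{(k)})=N^{(k)}$, and $N=0$ elsewhere on $E$. This map is continuous, because each $b^{(k)}$ is isolated in $E$ and $N^{(k)}\to0$.

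With $F_0(e)=\frac38\|e\|^2$ and $G(e)=\frac34e+N(e)$, condition (12) gives

$$F_0(e')-F_0(e)-\langle G(e),e'-e\rangle\ge\tfrac18\|e'-e\|^2,\qquad e,e'\in E.$$

Extend $F_0$ by the theorem above, and let $F=F_0+\frac18\|\cdot\|^2$. Strong convexity of $F$ makes $F^*$ finite with $4$-Lipschitz gradient. Differentiability of $F$ makes $F^*$ strictly convex. $\square$

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. The subscripts $s,u,z$ denote the corresponding components of a vector.

**Theorem 3** *Let $p\ge3$, $\delta\in(0,1)$ and $0<\beta\le\delta/150$. Take $f_1=0$ and*

$$f_0(s,u,z)=\frac{|u|^p}{p}+\frac{|z|^2}{2},\qquad(s,u,z)\in\mathbb C\times\mathbb R\times\mathbb C=\mathbb R^5,$$

*which is convex and has Łojasiewicz exponent $1-1/p$ at every minimizer. There exist a kernel $\varphi:\mathbb R^5\to\mathbb R$ with $4$-Lipschitz gradient, satisfying Assumption 1, and a starting point with the following property. Algorithm 1 with $\gamma=\eta=1$ and $\alpha_k\equiv3$ generates a bounded sequence whose set of limit points is the circle $\{(s,0,0):|s|=1\}$.*

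In the construction, $z$ jumps around a small triangle that turns slowly. The kernel couples this rotation to $s$ like the thread of a screw, while the decrease of $u$ pays for the Armijo condition.

*Proof:* The exponent follows from $\|\nabla f\|^2=|u|^{2p-2}+|z|^2$. We index the iterates by $k\ge k_0$, where $k_0$ will be taken large.

*Step 1: the sequence.* For large real $t$, define

$$\tau(t)=t^{-2/3},\qquad a(t)=\frac{t^{-2/3}}{\sqrt{\log t}},\qquad\zeta(t)=a(t)\exp(3\mathrm i\,t^{1/3}),\qquad u(t)=\Big(\frac{p}{3t\log t}\Big)^{1/p}.$$

With $\omega=\exp(2\pi\mathrm i/3)$, define $\sigma(t)>0$ by

$$\sigma(t)^2=2\langle\omega\zeta(t+1)-\zeta(t),\zeta'(t)\rangle-u'(t)^2. \tag{13}$$

To estimate the right-hand side, put $\chi=\zeta'/\zeta$ and $\varrho(t)=\zeta(t+1)/\zeta(t)$. Then

$$\chi=\mathrm i\tau+O(1/t),\qquad\chi'=O(\tau/t),\qquad\varrho\to1,\qquad\varrho'=O(\tau/t).$$

The first term in (13) equals $2a^2\langle\omega\varrho-1,\chi\rangle$, and $\langle\omega-1,\mathrm i\rangle=\sqrt3/2$. Also $u'\sim-u/(pt)$ and $u''=O(u/t^2)$. Therefore $\sigma$ is well defined for large $t$, and

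$$\sigma^2\sim\sqrt3\,a^2\tau=\frac{\sqrt3}{t^2\log t},\qquad\sigma'=O(\sigma/t),\qquad|\zeta'|\sim a\tau,\qquad|\zeta''|\sim a\tau^2, \tag{14}$$

$$u'=o(\sigma),\qquad u^{p-1}=o(a),\qquad-u^{p-1}u'\sim\frac{a^2\tau}3\sim\frac{\sigma^2}{3\sqrt3}. \tag{15}$$

The middle relation in (15) uses $p\ge3$.

Let $S_{k_0}=0$ and $S_{k+1}=S_k+\sigma(k)$. Let $\lambda_k$ be the power of $\delta$ that lies in $[30\tau(k),30\tau(k)/\delta)$. Set

$$x^{(k)}=\big(\exp(\mathrm iS_k),\,u(k),\,\omega^k\zeta(k)\big),\qquad v^{(k)}=x^{(k+1)}-x^{(k)},\qquad g^{(k)}=\nabla f(x^{(k)}),$$

$$y^{(k)}=x^{(k)}+\frac{v^{(k)}}{\lambda_k},\qquad b^{(k)}=x^{(k)}-3g^{(k)},\qquad N^{(k)}=y^{(k)}-b^{(k)}=\frac{v^{(k)}}{\lambda_k}+3g^{(k)}.$$

Since $\sigma(k)\to0$ and $\sum_k\sigma(k)=\infty$, the limit points of both $\{x^{(k)}\}$ and $\{b^{(k)}\}$ form the stated circle. No term of either sequence lies on it. Moreover,

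$$|N^{(k)}_s|^2+|N^{(k)}_u|^2=O\big(k^{-2/3}/\log k\big),\qquad|N^{(k)}_z|=O\big((\log k)^{-1/2}\big). \tag{16}$$

We now check (12). Let $e\in\{x^{(j)},b^{(j)}\}$ be as in (12), and put $w=e-b^{(k)}$, $m=j-k$ and $\ell=\min\{j,k\}$. All estimates below are uniform as $\ell\to\infty$.

*Step 2: distant indices.* Suppose $|m|>\ell(\log\ell)^{-1/8}$. Since $t^{1/p}u(t)$ is decreasing,

$$|u(j)-u(k)|\ge c\,u(\ell)(\log\ell)^{-1/8}.$$

The component $w_u$ differs from $u(j)-u(k)$ by $O(u(\ell)^2)$. Using $p\ge3$, we get

$$\|w\|^2\ge c\,u(\ell)^2(\log\ell)^{-1/4}\ge c\,\ell^{-2/3}(\log\ell)^{-11/12}.$$

On the other hand $|w_z|\le4a(\ell)$, so (16) gives

$$\langle N^{(k)},w\rangle\le\tfrac18\|w\|^2+2\big(|N_s^{(k)}|^2+|N_u^{(k)}|^2\big)+4a(\ell)|N_z^{(k)}|\le\tfrac18\|w\|^2+\frac{C\ell^{-2/3}}{\log\ell}.$$

This proves (12) for large $\ell$.

*Step 3: nearby indices.* Suppose $|m|\le\ell(\log\ell)^{-1/8}$, so that $m=o(k)$. We drop the index $k$ and evaluate $a,\tau,\sigma,u,u'$ at $k$. Between $k$ and $j$, each of these functions changes by a factor $1+O(|m|/k)$. Hence

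$$S:=S_j-S_k=m\sigma\big(1+O(|m|/k)\big)=o(1).$$

It follows that $\|w\|^2\ge|w_s|^2=(1+o(1))m^2\sigma^2$. It is therefore enough to prove

$$\langle N,w\rangle<\tfrac7{30}m^2\sigma^2. \tag{17}$$

The $s$-components satisfy

$$\langle v_s,w_s\rangle=4\sin\frac\sigma2\,\sin\frac S2\,\cos\frac{S-\sigma}2=m\sigma^2+O(m^2\sigma^2/k). \tag{18}$$

Also $v_z=\omega^k(\omega\zeta(k+1)-\zeta(k))$ has modulus $(\sqrt3+o(1))a$.

*Case A: $e=b^{(j)}$, and $m$ is a nonzero multiple of $3$.* Here $w_u=mu'\big(1+O(|m|/k+u^{p-2})\big)$. Since $v_u=u'(1+O(1/k))$ and $u'^2u^{p-2}=O(\sigma^2/k)$,

$$v_uw_u=mu'^2+O(m^2\sigma^2/k).$$

Next, $w_z=-2\omega^k(\zeta(j)-\zeta(k))$, and Taylor's formula gives

$$|\zeta(j)-\zeta(k)-m\zeta'(k)|\le(\tfrac12+o(1))m^2a\tau^2.$$

By (13) and (14),

$$\langle v_z,w_z\rangle\le-m(\sigma^2+u'^2)+(1+o(1))\tau m^2\sigma^2.$$

When the three components are added, the terms linear in $m$ cancel. As $1/k=o(\tau)$ and $\lambda\ge30\tau$, we obtain

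$$\langle v,w\rangle/\lambda\le(\tfrac1{30}+o(1))m^2\sigma^2.$$

For the gradient term, (15) and $|m|\ge3$ give

$$3|g_uw_u|=\Big(\frac1{\sqrt3}+o(1)\Big)|m|\sigma^2\le\Big(\frac1{3\sqrt3}+o(1)\Big)m^2\sigma^2.$$

Since $\langle\zeta,\zeta'\rangle=aa'=O(a^2/k)$, the same Taylor expansion gives

$$\langle g_z,w_z\rangle=O(|m|a^2/k+m^2a^2\tau^2)=o(m^2\sigma^2).$$

Now (17) follows from $\frac1{30}+\frac1{3\sqrt3}<\frac7{30}$.

*Case B: $e=x^{(j)}$, or $e=b^{(j)}$ with $m$ not a multiple of $3$.* Write $e_z=\mu\omega^j\zeta(j)$, where $\mu=1$ or $\mu=-2$ respectively. For $m\equiv0,1,2\pmod3$, the number $\langle\omega-1,\omega^m\rangle$ equals $-\frac32,\frac32,0$. In all the present cases, therefore,

$$\langle\omega-1,\mu\omega^m+2\rangle\le-\tfrac32.$$

We have $w_z=\omega^k(\mu\omega^m\zeta(j)+2\zeta(k))$ and $|\zeta(j)-\zeta(k)|\le(1+o(1))|m|a\tau$. By (14),

$$\langle v_z,w_z\rangle\le(-\tfrac32+o(1))a^2+(2+o(1))|m|\sigma^2.$$

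By (18), $\langle v_s,w_s\rangle\le(1+o(1))|m|\sigma^2$. The remaining terms of $\lambda\langle N,w\rangle$ are $o(a^2+|m|\sigma^2)$, because

$$\lambda\langle g_z,w_z\rangle=O(\tau a^2),\qquad\lambda N_u=o(\sigma),\qquad w_u=o(|m|\sigma+a).$$

Consequently, for large $k$,

$$\lambda\langle N,w\rangle<-a^2+4|m|\sigma^2\le\frac{4m^2\sigma^4}{a^2}\le7\tau m^2\sigma^2,$$

where the last inequality uses $4\sqrt3<7$. This proves (17), also when $m=0$.

*Step 4: the kernel and the linesearch.* Let $F$ be given by Lemma 2, and take $\varphi=F^*$. Then

$$\nabla\varphi(x^{(k)})=x^{(k)},\qquad\nabla\varphi(y^{(k)})=b^{(k)}=\nabla\varphi(x^{(k)})-3g^{(k)}.$$

Thus $y^{(k)}$ is the unique minimizer of $h_3(\cdot,x^{(k)})$. This optimality condition, Theorem 1 and (15) yield

$$\Delta_k=H_k=\tfrac13D_\varphi(x^{(k)},y^{(k)})=\tfrac13D_F(b^{(k)},x^{(k)})=\tfrac16\|b^{(k)}-x^{(k)}\|^2=(\tfrac32+o(1))a^2.$$

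Hence $\beta\lambda_k\Delta_k\le(\frac3{10}+o(1))a^2\tau$. On the other hand, (15) and the monotonicity of $a$ give

$$f(x^{(k)})-f(x^{(k+1)})\ge(\tfrac13+o(1))a^2\tau.$$

So $\lambda_k$ satisfies (4).

Finally, let $t=1/\delta$. Since $|1+t(\omega-1)|^2=1+3t(t-1)$, and the $u$-term changes by only $O(\sigma^2)=o(a^2)$,

$$f(x^{(k)}+tv^{(k)})-f(x^{(k)})=\big(\tfrac32t(t-1)+o(1)\big)a^2>0.$$

The step $\lambda_k/\delta$ is therefore rejected, and by convexity so is every larger step. For large $k_0$, Algorithm 1 started at $x^{(k_0)}$ produces exactly the sequence $\{x^{(k)}\}$. $\square$

**Remark 2** The choice $p=3$ gives the exponent $2/3$, and $p=4$ gives a polynomial objective. The customary values $\delta=1/2$, $\beta=10^{-4}$ are covered. For these two values of $p$, adding $\max\{|s|-2,0\}^3$ to $f_0$ gives a coercive, convex, semialgebraic objective, and leaves the sequence unchanged if $k_0$ is large. With the same objective, kernel and starting point, Theorem 2(a) then gives convergence for every $\gamma<1$. We do not know whether the exponents in Theorem 2(c) are sharp for $r\ge2$.

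The same interpolation lemma shows that Assumption 2(i) cannot be traded for strong convexity.

**Theorem 4** *Let $f_1=0$ and $f_0(s,u,z)=\frac12(\varepsilon^2u^2+z^2)$ on $\mathbb C\times\mathbb R\times\mathbb R$, with $\varepsilon=1/6$. Let $\delta=1/2$, $0<\beta<1/5$, $\eta=1$, $\alpha_k\equiv4$ and $\gamma\in[0,1]$. There exist a strongly convex kernel $\varphi\in C^1(\mathbb R^4)$ and a starting point such that the iterates of Algorithm 1 are bounded and their limit points form a circle.*

*Proof:* Let $W(t)=(t^{\mathrm i\varepsilon},t^{-1/2})$. For $k\ge k_0$, with $k_0$ large, set

$$x^{(k)}=\big(W(k),(-1)^k\varepsilon/k\big),\qquad b^{(k)}=2x^{(k+1)}-x^{(k)},\qquad N^{(k)}=x^{(k)}-4\nabla f(x^{(k)})-b^{(k)}.$$

The limit points of $\{x^{(k)}\}$ and $\{b^{(k)}\}$ form the circle $\{(s,0,0):|s|=1\}$, which contains none of their terms. Also $\|N^{(k)}\|=(\frac19+o(1))k^{-1/2}$.

We check (12). If $j\notin[k/4,4k]$, the $u$-components give $\|e-b^{(k)}\|\ge(\frac12-o(1))k^{-1/2}$. Then (12) follows from $\frac19<\frac18$.

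Let $j\in[k/4,4k]$. Put $m=j-k$ if $e=b^{(j)}$, and $m=j-k-2$ if $e=x^{(j)}$. Write $\mathcal E$ for any vector of size $(O(k^{-2}),O(k^{-5/2}))$. The $(s,u)$-part of $b^{(j)}$ is $W(j+2)+\mathcal E$. Hence the $(s,u)$-parts of $e-b^{(k)}$ and $N^{(k)}$ are, respectively,

$$W(k+2+m)-W(k+2)+\mathcal E=mW'(k)+(1+m^2)\mathcal E$$

and

$$-2W'(k)-(0,4\varepsilon^2k^{-1/2})+\mathcal E.$$

The inner product of the latter with $W'(k)$ is $-2\varepsilon^2k^{-2}+2\varepsilon^2k^{-2}+O(k^{-3})$. Since $N_z^{(k)}=O(k^{-2})$, we obtain

$$\langle N^{(k)},e-b^{(k)}\rangle=O\big((1+m^2)k^{-3}\big).$$

On the other hand, $\|e-b^{(k)}\|^2\ge c(1+m^2)k^{-2}$. For $m\ne0$ this comes from the $s$-components. For $m=0$ we have $e=x^{(k+2)}$, and the $z$-components differ by $(4+o(1))\varepsilon/k$. This proves (12).

Take $\varphi=F$ from Lemma 2. Then $\nabla\varphi(b^{(k)})=\nabla\varphi(x^{(k)})-4\nabla f(x^{(k)})$, so $\tilde y^{(k)}=b^{(k)}$. With $\sigma=\varepsilon/k$, direct expansion gives

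$$f(b^{(k)})-f(x^{(k)})=(3+o(1))\sigma^2,\qquad f(x^{(k)})-f(x^{(k+1)})=(\tfrac12+o(1))\sigma^2,$$

$$0<\Delta_k\le-\langle\nabla f(x^{(k)}),d^{(k)}\rangle=(5+o(1))\sigma^2.$$

So $\lambda=1$ is rejected, and $\lambda=1/2$ is accepted because $\beta<1/5$. The algorithm therefore follows $\{x^{(k)}\}$. $\square$

## 4. Application to Poisson image restoration

The test problem of [16] has the form (1) with

$$f_0(x)=\sum_{i=1}^n\Big(g_i\log\frac{g_i}{(Hx)_i+b}+(Hx)_i+b-g_i\Big),\qquad f_1(x)=\rho\,TV(x)+\iota_{\mathbb R^n_{\ge0}}(x).$$

In this section $g\ge0$ is the observed image, $b>0$ is the background, $\rho>0$ is the regularization parameter, $TV$ is the discrete total variation, and $0\log0=0$. The blurring matrix $H$ has nonnegative entries and no zero column.

**Corollary 1** *Let $\varphi$ satisfy Assumptions 1 and 2(i) for this problem. If $\gamma<1$, or if $\varphi$ is $C^\infty$ on the interior of its domain, then the iterates of Algorithm 1 converge to a minimizer of $f$. This holds for every feasible starting point, every $\eta\in(0,1]$ and every choice of $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$.*

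*Proof:* The function $f_0$ is convex, so Assumption 2(ii) holds. Since $H$ is nonnegative with no zero column, $f$ is coercive, and the iterates have a limit point. By Step 1 of the proof of Theorem 2, which does not use (2), this point is stationary, hence a minimizer.

The function $f_0$ is analytic on a neighbourhood of the orthant and $f_1$ is semialgebraic, so $f$ is subanalytic. A subanalytic function that is continuous on its closed domain has a Łojasiewicz exponent $\theta<1$ at each stationary point [6, Theorem 3.1]. The conclusion follows from Theorem 2(a) or (c). $\square$

The corollary covers the shifted Boltzmann–Shannon entropy, the quasi-Newton steplengths and the primal–dual stopping rule used in the experiments of [16]. It also covers kernels with singular Hessian, such as $\varphi(x)=\|x\|^4+\|Hx\|^2$ with rank-deficient $H$.
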